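# TURNPIKES AND TIE-BREAKING FOR CYCLIC DEMAND: INTERVAL TRANSLATION MAPS WITH PRESCRIBED TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for *every* prescribed vector of translations, almost every choice of discontinuities gives an interval translation map of finite type. We apply this theorem to infinite horizon capacity expansion with finitely many facilities, distinct in size and in cost. Demand is smooth, increasing and cyclic about a linear trend, and its growth per cycle is not a rational combination of the sizes. For almost every such demand, optimal strategies are eventually quasi-periodic and all recurrent ties coalesce. Consequently, from all but finitely many initial phases, the tie-breaking algorithm of Ryan, Bean and Smith certifies each decision by looking only a bounded time beyond it.

---

An infinite horizon plan is computed from finite forecasts, and the forecast needed tends to grow as two decisions approach a tie. Ryan, Bean and Smith [1992] gave a forward algorithm that breaks ties lexicographically. Their capacity expansion experiments with cyclic demand showed two things. Optimal facility sizes followed no evident pattern, yet the forecast horizon grew at about the same rate as the number of decisions certified. These observations suggest two questions.

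1. (Turnpike) What do optimal strategies look like when demand is cyclic?
2. (Bounded Delay) Does one fixed length of forecast suffice for every decision?

Shapiro and Wagner [1967] and Smith [1979] proved turnpike theorems for linear and exponential demand, where one facility eventually dominates. Bean and Smith [1984] obtained planning horizons by assuming that optimal strategies are eventually cyclic. Ryan and Bean [1989] showed that ties cannot be dismissed, and Lortz et al. [2015] characterized the problems whose first decision can be found from finite data. These results do not settle either question. Under cyclic demand an optimal strategy can pass arbitrarily close to a tie again and again, so uniqueness and discounting alone give no bound on the delay.

We approach both questions through the map that sends the phase of one installation to the phase of the next. It is an *interval translation map* in the sense of Boshernitzan and Kornfeld [1995]. Such a map has *finite type* if its successive images stabilize; otherwise its attractor contains a Cantor set. Boshernitzan and Kornfeld conjectured that finite type has full measure when translations and discontinuities all vary freely. This was proved for special families (Bruin and Troubetzkoy 2003; Suzuki, Ito and Aihara 2005; Bruin and Clack 2012) and for three intervals (Volk 2014). Drach, Staresinic and van Strien [2024, 2026] proved that finite type holds on an open dense set for any number of intervals.

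Even the full conjecture would not serve here. Our translations are the given facility sizes, and each may be used on many intervals, so our maps lie in a null set. We prove a stronger statement: for every translation vector, with no arithmetic condition, finite type holds for almost all discontinuities (Theorem 11). Under the assumptions of Section 1, this answers the first question for almost every cyclic demand (Theorem 14). It also answers the second affirmatively, apart from finitely many initial phases (Theorem 15).

Section 1 defines the problem. Section 2 develops tools for translation maps, and Section 3 proves the finite type theorem. Section 4 treats capacity expansion, and Section 5 concludes.

## 1 Problem Definition and Assumptions

We use the model of Bean and Smith [1985]. There are finitely many replicable facilities, with sizes $X_i>0$ and costs $F_i>0$, and the interest rate is $r>0$. Cumulative capacity $x$ is exhausted at time
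$$t(x)=px/P+\xi(x),$$
where $\xi$ has period $P$. Thus demand grows by $P>0$ in each cycle of length $p>0$. The *phase* of $x$ is $x \bmod P$. The optimal cost from $x$ satisfies
$$V(x)=\min_i Q_i(x),\qquad Q_i(x)=F_ie^{-rt(x)}+V(x+X_i).$$
A *tie* is a phase at which the minimizer is not unique. We make two assumptions.

**A1.** The sizes are distinct, the costs are distinct, and $P$ is not a rational linear combination of the sizes.

**A2.** $\xi=\sum_l\xi_lf_l$, where the $f_l$ are the real Fourier basis functions of period $P$, including the constant. The $\xi_l$ are independent and have densities, and $|\xi_l|\le R_l$ for constants with $\sum_lR_l\|f_l'\|_\infty<p/P$.

For given facilities, A1 excludes only countably many $P$. By A2, $t$ is continuously differentiable and increasing. "Almost every demand" refers to any one distribution satisfying A2.

The nodes of the decision network are the capacities reachable from an initial capacity $x_0$. Let $g(y)$ be the least cost of reaching $y$. As in Ryan, Bean and Smith, we prune $y$ if some node $y'>y$ has $g(y')<g(y)$. A path is *efficient* for horizon $T$ if it ends at its first node $y$ with $t(y)\ge T$ and costs $g(y)$. The Tie-Breaking Algorithm keeps the lexico minimum efficient path to each such node. Its *stopping rule for $L$ decisions* holds when all the paths kept share their first $L$ decisions.

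We next define translation maps. Fix $\gamma=(\gamma_0,\dots,\gamma_d)$ with $\gamma_0\ge0\ge\gamma_d$, as is necessary for a self-map of a bounded interval. Given *cuts* $c_1<\dots<c_d$, put
$$\Phi(x)=x+\gamma_j\quad\text{for } c_j\le x<c_{j+1},\qquad c_0=-\infty,\quad c_{d+1}=\infty .$$
All orbits are bounded. Let $\Gamma$ be the group generated by the $\gamma_j$. Discarding a null set of cuts, we assume
$$c_i-c_j\notin\Gamma\qquad(i\ne j).\tag{1}$$

Following Keane [1975], split each point of $\{c_1,\dots,c_d\}+\Gamma$ into a left and a right copy. Closed bounded intervals remain compact in the order topology, and $\Phi$ becomes continuous. The two copies of a cut are its *sides*. A *minimal set* is a minimal nonempty compact forward invariant subset of the split line. For distances and measures we identify it with its projection. We write $|M|$ for Lebesgue measure and $M_\rho$ for the closed $\rho$-neighborhood of $M$.

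A word $u=u_0\dots u_{n-1}$ has *shift* $\gamma(u)=\sum_s\gamma_{u_s}$. A set $J$ *follows* $u$ if
$$J+\gamma(u_0\dots u_{s-1})\subset(c_{u_s},c_{u_s+1})\qquad(0\le s<n).$$

## 2 Minimal Sets of Translation Maps

Let $M$ be an infinite minimal set. It contains a side. Otherwise two nearby points of one orbit would have the same itinerary forever, and the orbit, being bounded, would be finite.

For a side $\sigma\in M$, let $\sigma_0,\sigma_1,\dots$ be its orbit. By (1), $\sigma_n$ is not a cut for $n\ge1$. For small $w>0$, the *half* $I_\sigma(w)$ is $(\sigma_0,\sigma_0+w]$ for a right side and $[\sigma_0-w,\sigma_0)$ for a left side. Its $n$th *level* is its translate by $\sigma_n-\sigma_0$.

Let $h_\sigma(w)$ be the first $n\ge1$ at which the level contains a cut. We say that the half *touches* that cut. The number $h_\sigma(w)$ is finite, since otherwise two overlapping levels would again force a finite orbit. The *tower* of the half is the closure of the union of levels $0,\dots,h_\sigma(w)$. The top level lies within $w$ of the cut touched, which gives the following fact.

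**(T)** *If the halves of length $w$ at a nonempty set $S'$ of cuts touch only cuts in $S'$, then their towers form a closed invariant set containing no other cut.*

**Lemma 1** *Let $\Sigma$ be a nonempty set of sides in $M$, and let $w<w'$ be small. Suppose that for each $\sigma\in\Sigma$:*

1. *$h_\sigma(w')<h_\sigma(w)$;*
2. *if $\sigma_n\in I_\tau(w')$ for some $1\le n\le h_\sigma(w)$, then $\tau\in\Sigma$.*

*Then $\Sigma$ contains both sides of every cut that has a side in $M$.*

**Proof:** Let $\sigma\in\Sigma$ be, say, a right side, and let $I_\sigma(w)$ touch $c_i$ at time $n$. The left side of $c_i$ is in $\Sigma$ by condition 2.

Choose $1\le m<n$ to minimize the distance $\ell$ from $\sigma_m$ to the next cut on its right. By condition 1, $w<\ell\le w'$, so the left side $\tau$ of that cut is in $\Sigma$. The interval $(\sigma_m,\sigma_m+\ell)$ meets no cut before time $n$. Hence $n-m\le h_\tau(w)$ and
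$$\tau_{n-m}=\sigma_n+\ell\in(c_i,c_i+w'].$$
So the right side of $c_i$ is also in $\Sigma$.

Now apply (T) to the cuts with both sides in $\Sigma$. Their towers contain $M$ by minimality. ∎

**Lemma 2** *Let $S$ be the set of cuts with a side in $M$.*

*(i) Both sides of each cut in $S$ lie in $M$.*

*(ii) If $S$ has one element, then $M$ contains an interval.*

*(iii) Let $2\rho$ be less than the spacing of the cuts and less than the distance from $M$ to the cuts outside $S$. Then $M_\rho$ is invariant, even after the cuts in $S$ are moved by at most $\rho$. For the unmoved cuts, every orbit in $M_\rho$ has limit set $M$.*

**Proof:** (i) Apply Lemma 1 to all the sides in $M$. Choose $w'$ so that the halves of the other sides miss $M$, and then choose $w$ small enough for condition 1.

(ii) The two halves return to the cut $c$ with shifts $a>0$ and $-b<0$. These shifts define a rotation of $[c-b,c+a)$. The orbit of $c$ is infinite, so it is dense in that interval.

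(iii) A point within $\rho$ of a cut in $S$ stays within $\rho$ of $M$ under either adjacent translation, by (i). Every other point of $M_\rho$ moves with its nearest point of $M$. This proves invariance.

For the unmoved cuts, distance to $M$ is therefore nonincreasing along orbits. If it is positive, it eventually decreases, because the open interval between a point and its nearest point of $M$ eventually contains a cut of $S$. The distance is constant on a minimal set, so it vanishes on every minimal set in $M_\rho$. Every limit set contains a minimal set, and the claim follows. ∎

Our next lemma says that letter counts determine cuts. An *approximate orbit from $x$* consists of points $y_0,\dots,y_n$ and letters $u_s$ with $y_s\in[c_{u_s},c_{u_s+1}]$ for $s<n$. Its *error* is
$$|y_0-x|+\sum_{s<n}|y_{s+1}-y_s-\gamma_{u_s}|.$$
The proof uses the classical optimality of increasing rearrangement, as in Brenier [1984]. Recovering a path from its steps sorted by height is also the theme of Thomas and Williams [2018].

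**Lemma 3** *Let $c,c'$ be cut vectors for the same $\gamma$, and let $S$ be a set of indices. For each $j\in S$, take approximate orbits from the same point $x$ to $c_j$ under $c$, and to $c_j'$ under $c'$. Suppose the two families use each letter equally often and have total errors $E$ and $E'$. Then*
$$\sum_{j\in S}|c_j-c_j'|\le E+E'.$$

**Proof:** For multisets of reals of equal size, let $\mathcal D$ be the least total distance of a matching. It is a metric, and the increasing matching attains it.

Let $\mathcal P$ be the multiset of all points of the first family. In increasing order it consists of the points with letter 0, the endpoint $c_1$ if $1\in S$, the points with letter 1, and so on. The multiset $\mathcal P'$ has the same pattern. Hence
$$\mathcal D(\mathcal P,\mathcal P')=D+\sum_{j\in S}|c_j-c_j'|,$$
where $D$ is the cost of a matching of the lettered points that preserves letters.

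Form $\mathcal R$ from $\mathcal P$ by translating each lettered point according to its letter and replacing each endpoint by $x$. Form $\mathcal R'$ likewise. Then $\mathcal D(\mathcal R,\mathcal R')\le D$, $\mathcal D(\mathcal P,\mathcal R)\le E$ and $\mathcal D(\mathcal P',\mathcal R')\le E'$. The triangle inequality gives the result. ∎

Because $\gamma$ is prescribed, we cannot perturb away words with very small shift. They will lead to the following model.

**Definition:** *Fix $k\ge2$, lengths $\eta_a>0$ and reals $b_a$, indexed modulo $k$. For $s\in\mathbb R^k$, regard $W_a=[s_a,s_a+\eta_a)$ as the circle $\mathbb R/\eta_a\mathbb Z$ with marked point $s_a$. The* chain map *$\varphi$ sends $x\in W_a$ to the point of $W_{a+1}$ congruent to $x+b_a$ modulo $\eta_{a+1}$. Call $s$* persistent *if every orbit accumulates at every marked point.*

**Lemma 4** *There are $\kappa,C>0$, depending only on $k$, with the following property. If the $\eta_a$ are not all equal, then nonpersistent points fill at least a fraction $\kappa$ of every cube of side at least $C\max_a\eta_a$.*

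**Proof:** On the circle $W_a$, the map is locally a translation, except for a jump $e_a=\eta_{a+1}-\eta_a$ at $s_a$. If $e_a\ge0$, it is injective there and misses an arc of length $e_a$. Put $\epsilon=\max|e_a|$.

Suppose $\epsilon\ge\min\eta_a/1000$. Then some ratio $\eta_{a+1}/\eta_a$ is at least $1.001^{1/k}$. For a definite fraction of the values of $s_{a+1}$, that point lies inside the missed arc, and we are done.

Now suppose $\epsilon<\min\eta_a/1000$. Renumber cyclically so that $e_1\ge\epsilon/k$, and let $G\subset W_2$ be the open missed arc. A small move of $s_a$ changes $\varphi$ only between the old and new positions of $s_a$.

Call a point of $W_a$ *safe* if its distance to $s_a$ exceeds $\max(0,-e_a)$. Safe points form an open set, and each is the only preimage of its image. Thus persistence fails if an orbit runs from $G$ through safe points to a marked point: a neighborhood of that marked point has no long backward orbits.

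Put $R=20\epsilon$. Given a persistent $s$, we will move one coordinate by at most $5R$ so that persistence fails, and still fails after any further changes of at most $e_1/10$ in each coordinate. Subdividing a large cube into cubes of side $20R$ then proves the lemma.

Let $z_1$ be the midpoint of $G$, and let $z_{n+1}=\varphi(z_n)$. Let $m$ be the first index with $z_m$ within $R$ of a marked point.

Any two of $z_1,\dots,z_m$ on the same circle are more than $R-2\epsilon$ apart. Indeed, suppose $z_i=z_n+\Delta$ with $i<n$ and $|\Delta|\le R-2\epsilon$. Then $z_{n-1}+\Delta$ is a safe preimage of $z_i$, and so equals $z_{i-1}$ if $i>1$. Repeating the argument produces a preimage of $z_1$, which is impossible.

*Case 1: some $z_n$, $n\le m$, is within $5R$ of a marked point $s_j$ with $j\ne1$.* Take the first such $n$ and move $s_j$ to $z_n$. The earlier steps are unchanged, and the earlier points remain more than $R-2\epsilon$ from the marked points. After the further small changes, a translate of this orbit still runs safely from $G$ to $s_j$.

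*Case 2: otherwise.* Then $z_m=s_1+y$ with $|y|\le R$. By symmetry assume $y\ge0$, and put $\rho=y+e_1/2$.

Call $x>0$ the *offset* of the point $z_i+x$. Let $H_a$ be the least positive offset at which some $z_i\in W_a$, $i\le m$, reaches $s_a$. Then $H_1>R$, and $H_a>5R$ for $a\ne1$. An offset smaller than every $H_a$ is preserved from $z_1$ to $z_m$ and grows by $\rho$ on the return to $z_1$.

Choose $j\ne1$ with $H_j$ least. We claim that $H_j\le H_1+\rho$. If not, follow an orbit that avoids the marked points and has offset at most $H_1+\rho$. On each round, either it passes $s_1$ and restarts at $z_1$ with offset at most $\rho+e_1/2$, or its offset is below $H_1$ and grows by $\rho$. Its offset therefore never exceeds $H_1+\rho$. It stays away from $s_j$, contrary to persistence.

Move $s_j$ left by an amount in $[2R,2R+\rho]$, chosen so that the new value $H$ of $H_j$ is congruent to $e_1/4$ modulo $\rho$. Then
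$$R<H<H_a-R/2\qquad(a\ne j).$$

If $\rho>-e_j$, the orbit of $z_1+e_1/4\in G$ reaches $s_j$ through safe points. To check this on $W_j$, note that its distance from $s_j$ is at least $\rho$ in the earlier rounds. In the last round, before arrival, the distance exceeds $R-2\epsilon$. On $W_1$ the orbit avoids $s_1$, and on the other circles it stays more than $\epsilon$ from the marked point.

If $\rho\le-e_j$, a round changes an offset near $H$ by $\rho$ when it is below $H$, and by $\rho+e_j\le0$ otherwise. Offsets in $[H-\epsilon,H+\epsilon)$ remain there, and their orbits stay away from $s_1$.

Both conclusions survive the further changes. In the first, shift the starting point by the change in $s_j$. ∎

## 3 A Finite Type Theorem

We show that for almost all cuts, every infinite minimal set contains an interval. Suppose not. By Fubini's theorem, we can fix a set $S$ of $k$ indices and all cuts outside $S$ so that the following set has positive measure:
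$$B=\{(c_j)_{j\in S}:\ (1)\text{ holds, and some infinite nowhere dense minimal set }M\text{ has cut set }S\}.$$
The set $B$ is Borel, since $M$ is the orbit closure of a specified side. By Lemma 2, $k\ge2$.

We will repeatedly replace $B$ by a subset of positive measure. First arrange that $B$ is bounded and that Lemma 2(iii) applies with one radius $\rho_0$ throughout $B$. From now on, sides are sides of cuts in $S$, and $U(w)$ is the closed $w$-neighborhood of these cuts.

### 3.1 Small Scales

Consider a sequence of cubes with centers $q$ and side lengths $\delta\to0$, in which the density of $B$ tends to 1. We omit the sequence index and take all limits along a fixed free ultrafilter. Choices from finite sets may then be treated as constant. A nonnegative quantity is either $o(\delta)$ or at least a positive constant times $\delta$; we write $\gtrsim\delta$ for the latter.

For each rational $s\in(-\frac12,\frac12)^k$, rational $\lambda>0$, integer $l\ge1$ and side $\sigma$, follow $\sigma$ under the cuts $q+\delta s$ to its $l$th visit to $U(\lambda\delta)$, if there is one. If this segment has word $u$ and runs from cut $i$ to the neighborhood of cut $j$, record
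$$\lim\,(q_i+\gamma(u)-q_j)/\delta .$$
These numbers generate a countable group $\Lambda$.

Choose $s^*\in(-\frac12,\frac12)^k$ with $s_i^*-s_j^*\notin\Lambda$ for $i\ne j$. By density, there are parameters $c=q+\delta s^*+o(\delta)$ in $B$. We call this sequence a *magnification*.

An orbit segment $\sigma_0,\dots,\sigma_n$, $n\ge1$, is *clear* if $\sigma_1,\dots,\sigma_{n-1}$ are at distance $\gtrsim\delta$ from the cuts. Its word is unchanged when the cuts move by a small multiple of $\delta$. We obtain two properties.

**G1.** *A clear segment cannot end within $o(\delta)$ of a cut other than its own.*

**G2.** *Suppose two clear segments start at different cuts, end in $U(\delta)$, and visit $U(3\delta)$ boundedly often. Then their endpoints are $\gtrsim\delta$ apart.*

Indeed, take a rational $s$ near $s^*$. A segment violating G1 becomes a first visit to some $U(\lambda\delta)$. Segments violating G2 become visits of bounded index to $U(2\delta)$. Either would give $s_i^*-s_j^*\in\Lambda$.

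**Definition:** *In a magnification, a side $\sigma$ is* free *if, for each $\lambda>0$, the points $\sigma_n$ with $1\le n\le h_\sigma(\lambda\delta)$ are at distance $\gtrsim\delta$ from the cuts.*

*It is* captured *if there are $\lambda>0$, a possibly empty word $u$, and a nonempty word $v$ with $\gamma(v)=o(\delta)$, such that $I_\sigma(\lambda\delta)$ follows $uv$ for every parameter within $\lambda\delta$ of $c$.*

*We write $\sigma\to\tau$ if, for each $\lambda>0$, a clear segment of $\sigma$ ends in $I_\tau(\lambda\delta)$ at distance $\gtrsim\delta$ from $\tau_0$.*

**Lemma 5** *Either every side is captured, or every side is free and $\sigma\to\tau$ for all $\sigma,\tau$.*

**Proof:** We first show that a side $\sigma$ which is not free is captured. Say it is a right side, and $\sigma_n$ is within $o(\delta)$ of a cut, where $1\le n\le h_\sigma(\lambda\delta)$. For each large integer $l$, consider its first visit to $U(\delta/l)$.

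If one of these visits is within $o(\delta)$ of a cut, then by G1 that cut is $\sigma_0$. So $\sigma$ is captured, with $u$ empty.

Otherwise all these visits occur before time $n$, and hence lie to the right of their cuts. Some cut $c_j$ occurs for infinitely many $l$. Comparing two such visits shows that, for arbitrarily large $l$, the interval $(c_j+\delta/l,\ c_j+\lambda\delta)$ follows a nonempty word of shift at most $\delta/l$ in absolute value. By a diagonal choice, an interval $(c_j+o(\delta),\ c_j+\lambda\delta)$ follows a word $v$ of shift $o(\delta)$. Fix one of the visits to $c_j$. It ends a clear segment and lies $\gtrsim\delta$ inside this interval, so $\sigma$ is captured.

Now let $\sigma$ be uncaptured, and put $\Sigma=\{\tau:\sigma\to\tau\}$. This set is nonempty because $\sigma$ is free. If a member were captured, $\sigma$ would be too. So all members are free.

The relation $\to$ is transitive, by concatenation of segments. Choose $\lambda_0$ to witness its failure for every pair for which it fails, and put $w'=\lambda_0\delta$. By freeness, a sufficiently small constant multiple $w$ of $\delta$ satisfies both conditions of Lemma 1. Hence $\Sigma$ contains every side. In particular no side is captured, and the same argument applies to each. ∎

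**Lemma 6** *In every magnification, all sides are free and $\sigma\to\tau$ for all $\sigma,\tau$.*

**Proof:** Suppose instead that all sides are captured. We construct a chain map.

Consider a side $\sigma$ with words $u,v$. Replacing $v$ by its shortest root, assume that it is not a proper power. Its shift is nonzero by Lemma 2(iii). Say $\gamma(v)=\eta>0$; the other sign is symmetric. The points following $v$ form an interval $(\alpha,\beta)$ of length $\gtrsim\delta$, where
$$\beta=\min_s\{c_{v_s+1}-\gamma(v_0\dots v_{s-1})\}.\tag{2}$$

The points of $(\alpha,\beta-\eta)$ follow $vv$. Their images during the first traversal of $v$ follow distinct cyclic shifts of $v$, so these images are disjoint. Hence terms of (2) that involve the same cut are $\gtrsim\delta$ apart.

Repeating $v$ carries points near $M$ to within $\eta$ of $\beta$. By Lemma 2(iii), terms involving cuts outside $S$ therefore exceed $\beta$ by a fixed positive amount.

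We can now avoid finitely many hyperplanes and choose a cube $K$ of parameters near $c$, of side $\gtrsim\delta$, with the following properties. Throughout $K$ all the capturing words remain valid. For each side, one fixed term of (2), or of its counterpart for $\alpha$ when the shift is negative, determines the endpoint with margin $\gtrsim\delta$. The density of $B$ in $K$ tends to 1.

Let $c_j$ be the cut in that term. For parameters in $K$, a point within $o(\delta)$ of $\sigma_0$ on side $\sigma$ follows $u$ and then repeats $v$. It stops repeating when it lands in the *window* $[c_j,c_j+\eta)$. For a negative shift $-\eta$, the window is $[c_j-\eta,c_j)$. Modulo $\eta$, the landing point is the starting point plus a constant independent of the parameter.

Let $\sigma'$ be the side on which this window lies, and choose a cycle of the map $\sigma\mapsto\sigma'$. The cycle cannot contain both sides of one cut. If it did, points near that cut would drift toward it from both sides and never approach another cut. This is impossible in $B$, since $k\ge2$.

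Now take a parameter of $B$ interior to $K$, and an orbit passing through the windows of the cycle. Its successive landing points determine its itinerary. Suppose some cut $c_j$, $j\in S$, has no window in the cycle, or that the landing points eventually stay away from the ends of its window. Then small moves of $c_j$ in either direction leave a tail of the itinerary unchanged. So the orbit does not accumulate at $c_j$, contrary to Lemma 2(iii).

Thus the cycle has exactly one window at each cut of $S$. It defines a chain map whose marked points are these cuts, up to constants. Its lengths are $o(\delta)$, and every parameter of $B$ interior to $K$ is persistent.

If the lengths are unequal, Lemma 4 contradicts the density of $B$ in $K$. If they are equal, $\varphi^k$ is a rotation of a window. Its orbits are then finite or dense in the window, whereas their limit set under $\Phi$ must be the infinite nowhere dense set $M$. ∎

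**Lemma 7** *For almost every $c\in B$ there is $A\ge1$ such that, whenever an interval $J\subset M_{\rho_0}$ follows a nonempty word $v$,*
$$|\gamma(v)|\ge|J|/A.\tag{3}$$

**Proof:** Suppose this fails at a density point of $B$. Shortening the intervals, we obtain intervals $J$ of length $3\delta\to0$ that follow words $v$ of shift $o(\delta)$. The shifts are nonzero by Lemma 2(iii); say $\gamma(v)=\eta>0$.

Take a magnification in cubes of side $\delta$ centered at the density point. The middle third of $J$ still follows $v$. The original set $M_{\rho_0}$ is still invariant, so the cut that attains (2) belongs to $S$.

The left side of this cut follows the rest of $v$ and then begins $v$ again, displaced by $\eta$. It comes within $\eta$ of a cut no later than the time at which its half of length $\delta/2$ touches one. This side is not free, contrary to Lemma 6. ∎

We now shrink $B$ so that one constant $A$ serves throughout.

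### 3.2 Excluding Cantor Sets

**Lemma 8** *For almost every $c\in B$, $|M|>0$.*

**Proof:** For $c\in B$ with $|M|=0$, choose $\rho<\rho_0$ so that each component of $M_\rho$ contains at most one cut. Form a graph on these components. Each branch of $\Phi$ on a component gives an arc, labelled by its letter, to the component containing its image. The graph is connected and has $k$ more arcs than vertices.

Also choose a rational $x\in M_\rho$. There are countably many possible graphs and points. It suffices to show that the set $B_0$ of parameters sharing one choice is null.

Follow $x$ until it first enters $U(\delta)$. For each small $\rho'>0$, all but a fixed number of these points lie in $M_{\rho'}$. By (3), they are $\delta/A$-separated. Since $|M_{\rho'}|\to0$ as $\rho'\to0$, the entrance time is $o(1/\delta)$. The same argument gives $h_\sigma(\delta)=o(1/\delta)$ for every side.

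By (T) and minimality, any cut of $S$ can be reached from any other by at most $k-1$ successive touches. At the first entrance, and at each touch, jump to the cut. This gives approximate orbits from $x$ to all $k$ cuts, with total error at most $k^2\delta$ and total length $o(1/\delta)$.

These approximate orbits are walks in the graph. Their total arc counts lie in finitely many cosets of the lattice of integer circulations, which has rank $k+1$. The shift is a nonzero linear functional on this lattice, since otherwise every orbit in $M$ would be finite. Moreover, the total shift of our walks is bounded, because their endpoints and errors are bounded. So only $O(n^k)$ count vectors are possible with total length at most $n$.

By Lemma 3, each count vector confines $c$ to a set of diameter at most $2k^2\delta$. Thus, for fixed $\epsilon>0$ and small $\delta$, the parameters with total length at most $\epsilon/\delta$ have measure at most
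$$C(\epsilon/\delta)^k\delta^k=C\epsilon^k,$$
where $C$ is independent of $\epsilon$ and $\delta$. Every point of $B_0$ has this property for all small $\delta$. Hence $|B_0|\le C\epsilon^k$ for every $\epsilon$. ∎

By Egorov's theorem, we may shrink $B$ so that $|M|$ is bounded below by a positive constant and
$$\omega(\rho)\equiv\sup_{c\in B}|M_\rho\setminus M|\to0\quad\text{as }\rho\to0 .$$

**Lemma 9** *For each magnification there are constants $0<\lambda\le1$ and $C$ such that*
$$|U(\lambda\delta)\setminus M|\le C\delta\,\omega(\delta).$$

**Proof:** The towers of width $\delta$ cover $M$, so some side $\tau$ has $h_\tau(\delta)\gtrsim1/\delta$. Every side satisfies $\sigma\to\tau$. Hence there is $0<\lambda_1\le1$ such that $h_\sigma(w)\ge h_\tau(\delta)$ for all $\sigma$ and all $w\le\lambda_1\delta$.

By (3), each point lies in at most $A+1$ levels of such a tower. The levels lie in $M_\delta$. Since $M$ is invariant, the measure of the part of a level outside $M$ does not increase with height. The top level therefore has at most
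$$(A+1)\,\omega(\delta)/h_\tau(\delta)=O(\delta\,\omega(\delta))$$
of its measure outside $M$.

Every cut of $S$ lies in some top level, by (T) and $k\ge2$. By freeness, it is $\gtrsim\delta$ from the endpoint $\sigma_n$ of that level.

To control the other endpoint, consider the points $\sigma_n\in U(\delta)$ with $n\le h_\sigma(\lambda_1\delta/2)$. By (3) there are boundedly many. Choose the constant $w/\delta\in(\lambda_1/2,\lambda_1)$ to differ from the limits of their distances to the cuts, divided by $\delta$. Each cut is then $\gtrsim\delta$ from both ends of a top level, which proves the lemma. ∎

**Lemma 10** *For almost all cuts, every infinite minimal set contains an interval.*

**Proof:** We complete the contradiction. Since $\Phi$ is a piecewise translation mapping $M$ onto itself, only a null set of points have two preimages in $M$.

Say that intervals $J,J'$ *collide* if they follow words to the same image and neither word is a suffix of the other. Corresponding points then merge from distinct preimages, so
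$$|J\setminus M|+|J'\setminus M|\ge|J|.\tag{4}$$

Take a magnification at a density point of $B$. Put $w=\lambda\delta/2$, with $\lambda$ from Lemma 9, and consider the first return map to $U(w)$. If it were injective off a countable set, it would preserve Lebesgue measure. Almost every point of $U(w)$ would be recurrent, and so would lie in $M$ by Lemma 2(iii). But $M$ is nowhere dense.

There are therefore distinct $x,x'\in U(w)$ whose orbits avoid the cuts and which have the same return point. Neither return word, $u$ or $u'$, is a suffix of the other.

Let $Z$ be the interval of $z\in(-w,w)$ for which $x+z$ follows $u$ and $x'+z$ follows $u'$. The intervals $x+Z$ and $x'+Z$ collide and lie in $U(2w)$. By (4) and Lemma 9, their length $\eta>0$ is $o(\delta)$.

The intermediate points of both orbits are more than $w$ from the cuts. So each end of $Z$ is caused by $x+z$ or $x'+z$ itself reaching a cut. The colliding intervals must then be $(c_i,c_i+\eta)$ and $(c_j-\eta,c_j)$.

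The corresponding sides have clear segments that end in $U(\delta)$, at distance $\eta$ from each other. By (3), they visit $U(3\delta)$ boundedly often. Hence $i=j$, by G2.

Both intervals are thus attached to the same cut, and both segments are clear. The collision therefore persists, with the same $\eta$, throughout a cube of parameters of side $\gtrsim\delta$. By (4), every parameter of $B$ in this cube satisfies
$$|U(\eta)\setminus M|\ge\eta .$$

Choose $\delta'$ with
$$\delta'/\eta\to\infty,\qquad\delta'=o(\delta),\qquad(\delta'/\eta)\,\omega(\delta)\to0 .$$
By averaging, our cube contains a cube of side $\delta'$ in which the density of $B$ tends to 1. Lemma 9, applied to a magnification in these smaller cubes, gives $|U(\eta)\setminus M|\le C\delta'\omega(\delta')=o(\eta)$. This is the contradiction. ∎

**Theorem 11** *For every $\gamma$ with $\gamma_0\ge0\ge\gamma_d$, the following hold for almost all cuts.*

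*(i) If $I=[a,b)$ is bounded and $\Phi(I)\subset I$, there is $N$ such that every orbit from $I$ lies in a minimal set after $N$ steps. In particular $\Phi^N(I)=\Phi^{N+1}(I)$, so the map has finite type.*

*(ii) There are finitely many infinite minimal sets. Each is a finite union of intervals, and contains an interval whose first return map is an irrational rotation.*

*(iii) For each cut in an infinite minimal set, the orbits of its two sides reach a common real point after positive numbers of steps.*

**Proof:** An infinite minimal set $M$ contains a side, so there are finitely many. By Lemma 10, $M$ contains an interval $J$ that is open and closed in the split line. Every point of $M$ has a backward orbit in $M$, and every sufficiently long orbit segment in $M$ meets $J$. So $M$ is a finite union of images of $J$. It is therefore open and a finite union of intervals. The map $\Phi$ on $M$ is onto, and comparison of lengths shows that it is a bijection.

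Periodic points also form an open set. Thus the union of all minimal sets is open, and every orbit enters it. Compactness bounds the entrance time from $I$. Each minimal set is mapped onto itself, which proves (i).

For (iii), let $\sigma$ be the right side of a cut in $M$. Choose $n\ge1$ with $\sigma_n$ interior to the projection of $M$, and follow its left copy backward in $M$. Suppose this backward orbit never meets $\sigma_0$. By (1) it meets no cut, so its right copies also form a backward orbit. Sufficiently far back these are interior points, so all of them lie in $M$. By bijectivity they pass through $\sigma$, a contradiction.

It remains to find the rotation. Choose $y$ interior to $M$ and outside $\{c_1,\dots,c_d\}+\Gamma$. Take a small interval $(y,y+\rho)\subset M$ that avoids the finite orbit segments in (iii). Let $y'$ be the first iterate of $y$ in it.

By (iii), the cuts cause no discontinuity in the first return map to $[y,y')$. The backward orbit of $y'$ reaches $y$ before entering $(y,y')$, so the two endpoints together cause at most one discontinuity. A bijective piecewise translation with at most one discontinuity is a rotation. It is irrational because $M$ has no periodic point. ∎

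Properties (ii) and (iii) correspond to the rotation and matching properties that Drach, Staresinic and van Strien [2024] found for stable maps. Integrating (i) over $\gamma$ gives the statement conjectured by Boshernitzan and Kornfeld.

**Corollary 12** *For any number of intervals, almost every interval translation map has finite type.*

## 4 Application to Capacity Expansion

To apply Theorem 11, we need the ties to be finite in number and to avoid any given null set.

**Lemma 13** *Assume A1 and A2.*

*(i) Almost surely there are finitely many ties. At each, exactly two facilities are optimal. One is uniquely optimal just to the left, and the other just to the right.*

*(ii) For each null set $Z\subset[0,P)^q$, almost surely no $q$-tuple of distinct ties lies in $Z$.*

**Proof:** We consider equations $G_1=\dots=G_q=0$, with associated phases $y_1,\dots,y_q$, of two kinds.

(a) $G_l=Q_i(x_l)-Q_{i'}(x_l)$, where $i\ne i'$ may depend on $l$, the phases $x_l$ are distinct, and $y_l=x_l$.

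(b) $G_1=Q_{i'}(x)-Q_{i''}(x)$ and $G_2=Q_i(x)-Q_{i'}(x)$, where $X_i<X_{i'}<X_{i''}$, $y_1=x$ and $y_2=x+X_i$.

For each equation, choose any two strategies with the indicated first decisions. Form the matrix whose $(l,l')$ entry is the difference between their discounted expenditures at phase $y_{l'}$.

This matrix is triangular in a suitable order. In (a), A1 makes reachability between phases acyclic. In (b), A1 implies that only the strategy starting with $i$ visits $y_2$. The entries are bounded. Each diagonal entry has a fixed sign and is bounded away from zero, uniformly over strategies and over demands allowed by A2.

The first $n$ installations of all these strategies occur at finitely many phases, and the remaining cost is uniformly small for large $n$. Choose trigonometric polynomials $\psi_l$ with $|\psi_l|\le1$ and $\psi_l(y_l)=1$, which are very small at the other phases in this finite set.

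Compare allowed demands $\xi$ and $\xi+\sum_l\theta_l\psi_l$. By the mean value theorem, the discount factor at $y$ changes by $-r\sum_l\theta_l\psi_l(y)$ times a positive number comparable to $e^{-rpy/P}$. The change in a minimum lies between the changes in the costs of its old and new minimizers.

Hence $G$ changes by $\mathcal K\theta$, where $\mathcal K$ is as close as we wish to a triangular matrix with the bounds just described. So $\mathcal K$ is uniformly invertible. This remains true for all $x$ in a neighborhood of the point considered, and countably many such neighborhoods suffice.

The function $G$ is uniformly Lipschitz in $x$. Thus, on each affine space $\xi+\operatorname{span}\{\psi_l\}$, any two allowed solutions in one neighborhood satisfy
$$|\theta-\theta'|\le C|x-x'|.$$
The solutions lie on the graph of a Lipschitz function $\theta(x)$. By A2 and Fubini's theorem, an event that is null on every such affine space has probability zero.

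Lipschitz maps of $\mathbb R^q$ preserve null sets, so (a) gives (ii). A Lipschitz curve is null in the plane, so (b) excludes triple ties.

Finally, take (a) with $q=1$. Almost every level set of a Lipschitz function on a bounded interval is finite. So $Q_i-Q_{i'}$ almost surely has finitely many zeros in a period. Since $G$ is strictly monotone in $\theta$, an isolated zero without a sign change is a strict local extremum of $\theta(x)$ on the solution set. There are only countably many such extrema. This proves (i). ∎

**Definition:** *A tie* coalesces *if its two optimal decisions have optimal continuations that reach the same node. A facility sequence is* quasi-periodic *if it is the concatenation of blocks $\mathcal B(y+n\alpha)$, $n\ge0$. Here $\alpha$ is irrational and $\mathcal B$ is a step function from $\mathbb R/\mathbb Z$ to finite facility sequences, taking a one-sided value at each jump.*

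**Theorem 14** *Assume A1 and A2. For almost every demand there are an integer $N$ and a finite union $Y$ of closed arcs of phases such that:*

*(i) every optimal strategy, from every initial capacity, has its phase in $Y$ after $N$ installations and thereafter;*

*(ii) every optimal strategy is quasi-periodic after a bounded number of installations;*

*(iii) every tie in $Y$ coalesces.*

**Proof:** If there are no ties, one facility is always optimal and the result is immediate. Otherwise let the ties be $x_1<\dots<x_d$, put $x_{d+1}=x_1+P$, and let $i(j)$ be optimal on $(x_j,x_{j+1})$. Consider the map with
$$c=(x_2,\dots,x_{d+1}),\qquad\gamma=(X_{i(1)},\dots,X_{i(d)},-P).$$
On $[x_1,\infty)$, each step either installs an optimal facility or subtracts one period.

Only countably many vectors $\gamma$ can arise. By Lemma 13(ii), the cuts almost surely satisfy (1) and the conclusions of Theorem 11. By A1, there are no periodic orbits.

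By A1 and (1), an optimal strategy meets a tie at most once. It therefore corresponds to an orbit in the split line. Let $Y$ be the set of phases of the minimal sets. Theorem 11(i) gives (i). Theorem 11(ii) gives (ii), with the return words as blocks after the steps $-P$ are deleted.

By Theorem 11(iii), the two continuations from a tie in $Y$ reach capacities that differ by a multiple of $P$. The difference is also an integer combination of the sizes. By A1 it is zero, which proves (iii). ∎

Let $\pi^*$ be the lexico minimum optimal strategy from $x_0$, and let $T_L$ be the time of its $L$th installation.

**Theorem 15** *Assume A1 and A2. For almost every demand and all but finitely many initial phases, there is $\Delta<\infty$ with the following property. For every $L$ and every $T\ge T_L+\Delta$, the stopping rule for $L$ decisions holds at horizon $T$ and returns the first $L$ decisions of $\pi^*$.*

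**Proof:** Exclude the phases from which an optimal strategy meets a tie outside $Y$. Such a meeting occurs within $N$ installations, so only finitely many phases are excluded. The phases of $\pi^*$ then stay a positive distance from all ties outside $Y$.

If a node is pruned, so is every node reached through it by a least cost path: apply the same continuation from the larger, cheaper node. Thus pruning does not affect least cost paths to the surviving nodes.

Let $y_0,\dots,y_n$ be a path kept at horizon $T$, with facilities $i_0,\dots,i_{n-1}$. Since $y_n$ is not pruned, comparison with a later node of $\pi^*$ gives $g(y_n)\le V(x_0)$. Hence
$$\sum_{l<n}\bigl(Q_{i_l}(y_l)-V(y_l)\bigr)=g(y_n)+V(y_n)-V(x_0)\le Ce^{-rT}.\tag{5}$$

Each function $e^{rt(y)}(Q_i(y)-V(y))$ is nonnegative, continuous and periodic. So (5) implies that for every $\rho>0$ there is $\Delta'>0$ with the following property. Each decision made by time $T-\Delta'$ is either optimal, or is made within $\rho$ of a tie and uses one of that tie's two facilities.

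For each tie in $Y$, fix two coalescing facility sequences. Their intermediate phases are not ties. Choose $\rho$ so small that, when these sequences start within $\rho$ of their tie, the intermediate phases stay in the same arcs and more than $\rho$ from all ties. Also require that $\pi^*$ stay more than $\rho$ from the ties outside $Y$. Let $\Delta$ be $\Delta'$ plus a bound on the durations of these sequences.

Suppose $T\ge T_L+\Delta$ and the kept path first leaves $\pi^*$ at one of the first $L$ decisions. This happens within $\rho$ of a tie in $Y$. The choice of $\rho$ then forces the two paths to follow the two coalescing sequences. They reach a common node $z$ before time $T$.

Both initial segments are least cost paths to $z$. Each is the lexico minimum such path, since a smaller one could be spliced into $\pi^*$ or into the kept path. The segments must therefore be equal, a contradiction. ∎

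## 5 Conclusions

For every translation vector, finite type is typical among the choices of discontinuities. Under A1 and A2, this gives almost every cyclic demand a quasi-periodic turnpike on which ties coalesce. A near tie there is settled by comparing two paths of bounded length to the same node, so the forecast needed does not grow as the tie becomes closer.

We have not estimated $N$ or $\Delta$. Our demands are also exactly cyclic and increasing, whereas the experiments of Ryan, Bean and Smith included random increments and periods of decline. A decline makes $t(x)$ discontinuous, and Lemma 13 does not cover that case.
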